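# THE HINGE LOSS OF RANDOM QUADRATIC FEASIBILITY HAS EXPONENTIALLY MANY LOCAL MINIMA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A system of homogeneous quadratic inequalities can be attacked by minimizing a sum of hinge losses. Bower, Jain and Balzano proved that for feasible trace 0 constraints in general position in the plane, all local minimizers of this objective are global. They also observed that stochastic gradient descent solves random feasible instances in higher dimensions. We ask how many non-global local minimizers a typical such instance has. With $n$ variables and between $(2+\gamma)n$ and $n^{3-\gamma}$ constraints, we show that with high probability there are at least $2^{n/2-o(n)}$, each violating a constant fraction of the constraints. The exponent does not decay as constraints are added. With at most $(1/2-\gamma)n$ constraints there are none.

**Index Terms:** Non-Convex Optimization, Quadratic Feasibility, Second Moment Method

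## 1. INTRODUCTION

In this paper, we count the local minimizers that arise when a random system of quadratic inequalities is turned into an unconstrained problem. Given symmetric matrices $P_1,\dots,P_m$, the system is

$$\text{find } x\in\mathbb R^n \quad\text{such that}\quad x^TP_ix>0,\quad i=1,\dots,m. \tag{1}$$

Ordinal embedding and collaborative ranking both have this form, with matrices of trace 0. Bower, Jain and Balzano [1] approach (1) by minimizing

$$L(x)=\sum_{i=1}^m\max\{0,\,1-x^TP_ix\}, \tag{2}$$

whose minimum is 0 when (1) is feasible. For feasible trace 0 constraints in general position in $\mathbb R^2$, they prove that $L$ has no non-global local minimizers, and they express the hope that this extends to higher dimensions.

They also test stochastic gradient descent (SGD) on the following model. Let $\mathcal S_n$ be the space of symmetric trace 0 matrices with the Frobenius inner product, and fix a unit vector $x_\star$. Draw $m$ independent standard Gaussian elements of $\mathcal S_n$, and negate those for which $x_\star^TP_ix_\star<0$. We call the result a *Gaussian instance*. With large steps and a large initialization, SGD solved these instances reliably.

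How many non-global local minimizers does a typical Gaussian instance have? One might expect none once $m/n$ is large. This is what happens for complex Gaussian quadratic *equations* with the squared loss [2].

Other work suggests caution. Kac–Rice formulas control the expected number of critical points of smooth empirical risks [3, 4]. Franz, Sclocchi and Urbani [5] found, by simulation and the replica method, that the spherical perceptron with hinge loss has many minimizers with about $n$ constraints exactly at the kink. Closest to our work, Wang, Díaz and Jiang [6] showed that a non-smooth empirical risk need not inherit a benign population landscape. They count sharp minimizers near the population saddles by estimating the probability that a given active set produces one.

The idea that kinks create minimizers is therefore not ours. However, a large expected count does not show that a typical instance has even one such minimizer, a point stressed in [4]. Typical counts are known for spherical spin glasses [7], whose objective is a Gaussian process. We know of no high probability lower bound for (2).

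**Our Contributions:**

- For $(2+\gamma)n\le m\le n^{3-\gamma}$, a Gaussian instance has at least $2^{n/2-o(n)}$ non-global local minimizers with high probability; see Theorem 1. Thus the planar theorem of [1] fails in high dimensions even for typical inputs.
- The proof rests on a closed-form second moment inequality that holds across this whole range; see Lemma 4.
- For $m\le(1/2-\gamma)n$ all local minimizers are global, and for $m\ge64n^3$ minimizers of the kind we construct do not exist; see Proposition 8.

**Remark:** We plant a near-minimizer and compare the planted model with the original one, as in [8]. We plant it robustly enough to survive the comparison, as is done for gapped local optima in [9]. The comparison adapts Marton's coupling [10]. Our change of variables is the proximal map familiar from high-dimensional M-estimation [11].

## 2. THEORY

### 2.1. Main Result

A *trap* is a closed ball on which $L>0$ and on whose boundary $L$ is strictly larger than at the center. Every trap of a feasible instance contains a non-global local minimizer.

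Throughout, $n\to\infty$, and $c,C$ are positive constants that depend only on $\gamma$. An event holds *with high probability* (w.h.p.) if its probability is $1-o(1)$. It holds with *overwhelming probability* if its probability is $1-O(n^{-a})$ for every $a$.

**Theorem 1.** *Fix $\gamma\in(0,1)$ and let $(2+\gamma)n\le m\le n^{3-\gamma}$. W.h.p., a Gaussian instance has at least $2^{n/2-o(n)}$ pairwise disjoint traps. Every point $x$ of these traps satisfies $\|x\|\le C$ and $|x^Tx_\star|\le m^{-1/3}\|x\|$, and has $x^TP_ix<0$ for at least $cm$ indices $i$.*

We begin with notation. Write $X\prec X'$ if, for every fixed $a>0$, w.h.p. $X\le n^aX'$. Take $x_\star=e_1$ and $d=n-1$. Then

$$P_i=\begin{pmatrix}d\xi_i&b_i^T\\ b_i&M_i\end{pmatrix},\qquad M_i=G_i-\xi_iI, \tag{3}$$

where $G_i$ is standard Gaussian in $\mathcal S_d$, $b_i\sim\mathcal N(0,I/2)$ and $d\xi_i\sim|\mathcal N(0,1-1/n)|$, all independent. Let $\mathbb P$ be the law of $M=(M_i)$, with expectation $\mathbb E$.

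For a unit vector $y\in\mathbb R^d$, put $Y=yy^T-I/d$ and $\sigma^2=\|Y\|_F^2=1-1/d$, and write

$$M_iy=g_iy+h_i,\qquad h_i\perp y .$$

Then $g_i=\langle G_i,Y\rangle-\xi_i$. The vector $h_i$ is $\mathcal N(0,I/2)$ on $y^\perp$ and independent of $(g_i,\xi_i)$.

A union bound over supports, signs and a net of the sphere shows that with overwhelming probability

$$\Big\|\sum_i\alpha_iP_i\Big\|\le(\sqrt{jn}+j)\log n \tag{4}$$

for all $j$ and all $\alpha\in[-1,1]^m$ with at most $j$ nonzero entries. The $M_i$ inherit this bound. We also use two published results.

**F1)** [12, Proposition 10.4] If $p\ge4$ and $0<\theta\le1$, the least singular value of an $N\times(N-p)$ standard Gaussian matrix is below $\theta(p+1)/(e\sqrt N)$ with probability at most $\theta^{p+1}$.

**F2)** [13] Scale a $d\times d$ GOE matrix to have limiting spectrum $[-2,2]$, and fix $a>0$. With overwhelming probability, for all $j$, its $j$-th eigenvalue is within $d^{a-2/3}\min\{j,d+1-j\}^{-1/3}$ of the $j/d$ quantile of the semicircle law.

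Removing the trace shifts this spectrum by a Gaussian of standard deviation $O(1/d)$, so F2 also holds in $\mathcal S_d$.

### 2.2. Planting a Stationary Point

The point $y/\sqrt\tau$ is stationary for the restriction of $L$ to $e_1^\perp$ when $\sum\lambda_iM_iy=0$, for multipliers $\lambda_i\in[0,1]$ that equal 1 if $g_i<\tau$ and 0 if $g_i>\tau$. We plant an approximate solution with slightly more than $n$ constraints almost at the kink. Set

$$\varepsilon=(\log n)^{-2},\qquad \delta=n^{-3},\qquad k=(1+5\varepsilon)n .$$

Let $\lambda(g)$ be $(\tau-g)/\delta$ clipped to $[0,1]$, and define

$$\lambda_i=\lambda(g_i),\quad \Lambda=\sum_i\lambda_i^2,\quad K=\{i:0<\lambda_i<1\},\quad K^\circ=\{i:\varepsilon^2\le\lambda_i\le1-\varepsilon^2\}.$$

For $t>0$ and fixed $\xi_i$, the map $G_i\mapsto G_i-t\lambda_iY$ is a piecewise linear bijection of $\mathcal S_d$. By the change of variables formula,

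$$F_t(y)=(1+t\sigma^2/\delta)^{|K|}\exp\Big(t\sum_i\lambda_i(g_i+\xi_i)-\tfrac12t^2\sigma^2\Lambda\Big) \tag{5}$$

is a probability density with respect to $\mathbb P$. Under it, the images of the $G_i$ are independent standard Gaussians, independent of the $\xi_i$. Write $\mathbb P_t$ and $\mathbb E_t$ for this law and its expectation.

**Lemma 2.** *There are $\tau,\Delta>0$ with $\mathbb E_\Delta|K|=k$ and $\mathbb E_\Delta\lambda_ig_i=0$. They satisfy $\tau\ge c$, $\Delta\asymp\sqrt{n/m}$, and*

$$\Delta^2\,\mathbb E_\Delta\Lambda=(1+O(\varepsilon))n,\quad \mathbb P_\Delta(\lambda_i=1)\ge c,\quad \mathbb P_\Delta(\lambda_i<1)\le C\Delta,\quad \mathbb E_\Delta|K\setminus K^\circ|\le C\varepsilon^2n .$$

*Proof.* Drop the index $i$. Under $\mathbb P_\Delta$, the variable $z=g-\Delta\sigma^2\lambda$ has the law of $\mathcal N(0,\sigma^2)-\xi$, whatever $\tau$ and $\Delta$ are. Its density is positive and at most 1, and $\mathbb P_\Delta(z<0)\ge1/2$. With $s=\Delta\sigma^2+\delta$, the multiplier $\lambda$ is $(\tau-z)/s$ clipped to $[0,1]$.

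Since $k/m\le1/2-c$, each $\tau\ge0$ determines a unique $s$, continuous in $\tau$, with $\mathbb P_\Delta(\tau-s<z<\tau)=k/m$. Then $s\ge k/m\ge n\delta$ and $\mathbb P_\Delta(\lambda=1)\ge c$. Also $\tau-s\le\sqrt{2\log(m/n)}$, because $\mathbb P_\Delta(z>\tau-s)\ge n/m$.

The quantity $\mathbb E_\Delta\lambda g=\mathbb E_\Delta\lambda z+(s-\delta)\mathbb E_\Delta\lambda^2$ is negative at $\tau=0$ and tends to infinity with $\tau$. Choose $\tau$ where it vanishes. Gaussian integration by parts gives $\mathbb E_\Delta\lambda(z+\xi)=-\sigma^2k/(ms)$, so

$$\Delta^2\sigma^2\,\mathbb E_\Delta\Lambda=k(1-\delta/s)+m\Delta\,\mathbb E_\Delta\lambda\xi .$$

Here $\mathbb E_\Delta\Lambda\asymp m$ and $0\le\mathbb E_\Delta\lambda\xi\le1/d$. As $m\le n^{3-\gamma}$, we get $\Delta\asymp\sqrt{n/m}$, and the last term is $o(\varepsilon n)$.

Pointwise, $\lambda g\le\tau-(\tau-s-z)_+$. Hence $\tau\ge\mathbb E_\Delta(\tau-s-z)_+\ge\mathbb P_\Delta(\lambda=1)^2/2\ge c$. Next,

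$$\tau\,\mathbb P_\Delta(\lambda=0)-s\le\mathbb E_\Delta(1-\lambda)z=\mathbb E_\Delta z+\Delta\sigma^2\mathbb E_\Delta\lambda^2\le\Delta ,$$

which together with $k/m\le C\Delta$ bounds $\mathbb P_\Delta(\lambda<1)$. Finally, the density of $z$ on $[\tau-s,\tau]$ is $1+o(1)$ times the standard normal density. It varies there by a bounded factor because $s(\tau+s)\le C$. This gives the last claim. □

Fix these $\tau$ and $\Delta$. Let $\mathcal E_y$ be the event that the following hold.

**E1)** $(1+4\varepsilon)n\le|K^\circ|\le|K|\le(1+6\varepsilon)n$, and $\sum\xi_i\le m/d$.

**E2)** At least $(1/2+c)m$ indices have $\lambda_i\ge c$, and at least $cm$ have $g_i\le-1$.

**E3)** At most $C\Delta m$ indices have $g_i>\tau-n/m$, and at most $Cn$ have $|g_i-\tau|\le n/m$.

**E4)** $|\sum\lambda_ig_i|\le\sqrt n$ and $\Lambda_0\le\Lambda\le\Lambda_0+\delta$.

By Lemma 2 and Chernoff bounds, E1–E3 and $|\Lambda-\mathbb E_\Delta\Lambda|\le\varepsilon m$ hold with overwhelming $\mathbb P_\Delta$-probability. For E2, note that $z\le\tau/2$ implies $\lambda\ge c$, and that $g\le z+C$.

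The variables $\lambda_ig_i$ are centered, with variance of order 1 and bounded third moment. By the Berry–Esseen theorem, the first part of E4 has probability at least $c\sqrt{n/m}$. By pigeonhole we can therefore fix $\Lambda_0$ so that

$$\Delta^2\Lambda_0=(1+O(\varepsilon))n,\qquad \mathbb P_\Delta(\mathcal E_y)\ge n^{-C}.$$

Given all $(g_i,\xi_i)$, the vector $H=\sqrt{2/\Lambda}\sum\lambda_ih_i$ is standard Gaussian on $y^\perp$. With $\beta=\delta^{-2}-1$, define

$$w(y)=F_\Delta(y)\,\mathbf 1_{\mathcal E_y}\,\delta^{-(d-1)}e^{-\beta\|H\|^2/2},\qquad Z=\int w(y)\,dy,$$

where $dy$ is the uniform probability measure on the sphere. Then $\mathbb EZ=\mathbb P_\Delta(\mathcal E_y)\ge n^{-C}$.

The *planted law* $\mathbb Q$ of $(y,M)$ has density $w(y)/\mathbb EZ$. Under $\mathbb Q$, the $(g_i,\xi_i)$ follow $\mathbb P_\Delta$ conditioned on $\mathcal E_y$. Given these and $y$, the $h_i$ are as under $\mathbb P$, except that the single combination $H$ is shrunk by the factor $\delta$. Given $M$, the law of $y$ is $\pi=w(y)\,dy/Z$.

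**Lemma 3.** *Let $(y,M)\sim\mathbb Q$, form $P_i$ by (3) with independent $b_i$, and let $x=(0,y)$. W.h.p., for every unit $v\in\mathbb R^n$, at least $\varepsilon n$ indices $i\in K^\circ$ have $|v^TP_ix|\ge\varepsilon^3$.*

*Proof.* Condition on $y$ and the $(g_i,\xi_i)$. Let $K'$ be $K^\circ$ with $\lceil\varepsilon n\rceil$ indices deleted. There are at most $(2e/\varepsilon)^{\varepsilon n+1}$ choices of $K'$. For $v=v_0x+v_\perp$ with $v_\perp\perp x$, we have

$$(v^TP_ix)_{i\in K'}=v_0\,g_{K'}+\Gamma v_\perp ,$$

where $\Gamma$ has rows $(b_i^Ty,h_i)$. W.h.p. $\|\Gamma\|\le C\sqrt n$ for all $K'$.

After projecting away from the two vectors $g_{K'}$ and $\lambda_{K'}$, the matrix $\sqrt2\,\Gamma$ becomes standard Gaussian, with $n-1$ columns and at least $(1+2\varepsilon)n$ rows. Apply F1 with $\theta=\varepsilon$ and a union bound. W.h.p., for all $K'$ and $v$, the displayed vector has norm at least $c\varepsilon^2\sqrt n\|v_\perp\|$.

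Its norm is also at least $c\sqrt n|v_0|-C\sqrt n\|v_\perp\|$, since $\tau\ge c$. So the norm is at least $c\varepsilon^2\sqrt n$, and some entry exceeds $\varepsilon^3$ in modulus. To finish, let the deleted indices be those with the largest $|v^TP_ix|$. □

Call $y$ *good* for $M$ if $\mathcal E_y$ holds, $\|\sum\lambda_iM_iy\|\le2\sqrt n$, and the conclusion of Lemma 3 holds for all unit $v\perp e_1$. Under $\mathbb Q$, $y$ is good w.h.p.

### 2.3. The Second Moment

Let $y,y'$ be unit vectors at angle $\psi\in(0,\pi/2)$, and let $q=\cos\psi$. Primes mark the quantities attached to $y'$. Put

$$r=\frac{\sum_i\lambda_i\lambda_i'}{\sqrt{\Lambda\Lambda'}},\qquad D=1-(1-\delta^2)r\in[\delta^2,1].$$

We have $\|\lambda-\lambda'\|^2=(\sqrt\Lambda-\sqrt{\Lambda'})^2+2\sqrt{\Lambda\Lambda'}(1-r)$ and $1-r+1/\beta=D/(1-\delta^2)$. So on $\mathcal E_y\cap\mathcal E_{y'}$,

$$2\Lambda_0(D-\delta^2)\le\|\lambda-\lambda'\|^2,\qquad \|\lambda-\lambda'\|^2+\frac{\Lambda+\Lambda'}{\beta}\le2(1+\varepsilon)\Lambda_0D. \tag{6}$$

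**Lemma 4.** *Assume $q^2\ge1/(2d)$. Let $D_0\in[\delta^2,1]$ and $W=D_0\cot^2\psi$. Then*

$$\sin^{d-2}\!\psi\;\mathbb E\big[w(y)w(y')\mathbf 1\{D_0\le D\le(1+\tfrac1n)D_0\}\big]\le n^C\left(\frac{1+W}{1+(2-D_0)W}\right)^{\frac{d-2}2}e^{C\varepsilon n\log n\cdot\min\{W,1\}}.$$

*Proof.* Let $u\perp y$ and $u'\perp y'$ be the unit vectors with $y'=qy+u\sin\psi$ and $y=qy'+u'\sin\psi$. Condition on the $\xi_i$ and on the compressions of the $G_i$ to the plane of $y,y'$. This fixes all $g_i,g_i'$, as well as $U=u^TH$ and $U'=u'^TH'$.

In the $d-2$ directions orthogonal to the plane, the coordinates of $(H,H')$ are independent standard Gaussian pairs with correlation $qr$. Each pair contributes $(1-q^2(1-D)^2)^{-1/2}$ to the expectation. Together with $\sin^{d-2}\psi$ they give

$$\big(1+D(2-D)\cot^2\psi\big)^{-(d-2)/2}\le\big(1+(2-D_0)W\big)^{-(d-2)/2}. \tag{7}$$

It remains to bound the expectation of $\delta^{-2}F_\Delta(y)F_\Delta(y')e^{-\beta(U^2+U'^2)/2}$ on the event that $\mathcal E_y$ and $\mathcal E_{y'}$ hold and $D$ is in the given range.

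We change variables at both points at once. Set

$$\kappa=\Big(1-\frac1{dq^2}\Big)\cot\psi,\qquad A=Y-\frac\kappa2(uy^T+yu^T),$$

and define $A'$ likewise. Then $|\kappa|\le\cot\psi$. Using $u^Tu'=-q$, we compute

$$\langle A,Y\rangle=\sigma^2,\qquad\langle A,Y'\rangle=0,\qquad\|A\|_F^2=\sigma^2+\frac{\kappa^2}2,$$

$$\langle A,A'\rangle=-\frac{\kappa^2}2-\frac1d+\frac1{d^2q^2}\le-\frac{\kappa^2}2+\frac1d ,$$

and symmetrically for $A'$.

Let $\zeta=(1+W)^{-1/2}$ and $t=\zeta\Delta$. The map $G_i\mapsto G_i-t(\lambda_iA+\lambda_i'A')$ sends $g_i$ to $g_i-t\sigma^2\lambda_i$ and $g_i'$ to $g_i'-t\sigma^2\lambda_i'$. It is therefore a bijection, and its Jacobian is the product of the Jacobians at $y$ and at $y'$.

Let $\tilde F$ be the density under which the images are standard Gaussian. Under $\tilde F$, the $(g_i,\xi_i)$ have the same law as under $F_t(y)$. Hence

$$\mathbb E\big[\tilde F\,F_\Delta(y)/F_t(y)\big]=1. \tag{8}$$

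Since $\langle G_i,A\rangle=g_i+\xi_i-\kappa u^Th_i$, the inner products above give

$$\tilde F\ge F_t(y)F_t(y')\exp\Big(-t\kappa\sqrt{\Lambda/2}\,U-t\kappa\sqrt{\Lambda'/2}\,U'-\frac{t^2\kappa^2}4\|\lambda-\lambda'\|^2-\frac{t^2m}d\Big).$$

Maximize over $U$ and $U'$, then use $t^2m/d\le C$ and (6):

$$\begin{aligned}F_t(y)F_t(y')e^{-\beta(U^2+U'^2)/2}&\le C\tilde F\exp\Big(\frac{t^2\kappa^2}4\Big[\|\lambda-\lambda'\|^2+\frac{\Lambda+\Lambda'}\beta\Big]\Big)\\&\le C\tilde F\exp\big((1+C\varepsilon)\,n\zeta^2W/2\big).\end{aligned} \tag{9}$$

On $\mathcal E_{y'}$ we have $\Delta\sum\lambda_i'(g_i'+\xi_i)\le\Delta(\sqrt n+m/d)=o(\varepsilon n)$. So (5) yields

$$\log\frac{F_\Delta(y')}{F_t(y')}\le(1+6\varepsilon)n\min\{\log(1/\zeta),C\log n\}-(1-C\varepsilon)\,n(1-\zeta^2)/2. \tag{10}$$

Our choice of $\zeta$ makes $\zeta^2W=1-\zeta^2\le\min\{W,1\}$. The leading term of the exponent in (9) thus cancels against the last term of (10), and the two exponents sum to at most

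$$\frac{d-2}2\log(1+W)+C\varepsilon n\log n\cdot\min\{W,1\}.$$

The remaining factor is the one in (8). Combining with (7) proves the lemma. □

Our traps will have relative radius

$$\rho=\Delta\,n^{-1+\gamma/4},\qquad\text{so that}\quad \rho\le Cn^{-3/4}\quad\text{and}\quad m\rho\le Cn^{1-\gamma/4}.$$

**Lemma 5.** *(i) $\mathbb EZ^2\le n^C$. Consequently, the law of $M$ under $\mathbb Q$ has relative entropy at most $C\log n$ with respect to $\mathbb P$, and events of overwhelming $\mathbb P$-probability have overwhelming $\mathbb Q$-probability.*

*(ii) W.h.p. under $\mathbb Q$, the pairs of good vectors at distance at most $6\rho$ have $\pi\otimes\pi$-measure at most $2^{-n/2+o(n)}$.*

*Proof.* (i) For any probability measure $\pi$ on the sphere,

$$\iint(y^Ty')^2\,d\pi\,d\pi=\Big\|\int yy^T\,d\pi\Big\|_F^2\ge\frac1d .$$

So the pairs with $q^2\ge1/(2d)$ carry at least a fraction $1/(2d)$ of $Z^2$. As $w$ is even, we may also take $q>0$.

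The angle $\psi$ has density at most $C\sqrt n\sin^{d-2}\psi$. By E2, $D\le1-c$ whenever $w(y)w(y')>0$. Cover $[\delta^2,1-c]$ by $O(n\log n)$ ranges as in Lemma 4. For each range, the ratio in that lemma is at most $e^{-c\min\{W,1\}}$. Its power absorbs the error factor because $\varepsilon\log n\to0$. This bounds $\mathbb EZ^2$. The consequences follow from Jensen's inequality and Cauchy–Schwarz.

(ii) Suppose that $M$ satisfies (4), that $y,y'$ are good, and that $v=y'-y$ has $0<\|v\|\le6\rho$. We have $g_i'-g_i=2v^TM_iy+v^TM_iv$. So at least $\varepsilon n$ indices in $K^\circ$ satisfy

$$|g_i'-g_i|\ge\varepsilon^3\|v\|,\qquad|\lambda_i-\lambda_i'|\ge\varepsilon^3\min\{1,\|v\|/\delta\}.$$

Each term of $\Sigma=\sum_i(\lambda_i-\lambda_i')(g_i'-g_i)$ is at least $\delta(\lambda_i-\lambda_i')^2$. Expanding the $\lambda$ part around $y$ and the $\lambda'$ part around $y'$ gives

$$\varepsilon^7n\|v\|\min\{1,\|v\|/\delta\}\le\Sigma\le8\sqrt n\|v\|+Cm\log n\,\|v\|^2\le n^{1-\gamma/5}\|v\|.$$

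This forces $\|v\|\le\delta$, and then

$$\varepsilon^7n\|v\|^2/\delta^2\le\|\lambda-\lambda'\|^2\le n^{1-\gamma/5}.$$

By (6), $D=o(1)$ and $D\cot^2\psi\ge c\varepsilon^7n/(m\delta^2)\ge n$. The ratio in Lemma 4 is now $1/2+o(1)$. Hence the integral of $w(y)w(y')$ over such pairs has $\mathbb P$-expectation at most $2^{-n/2+o(n)}$ on the event (4).

Finally, $\mathbb Q(Z<\mathbb EZ/n)\le1/n$. On the event that (4) holds and $Z\ge\mathbb EZ/n$, the measure in question has $\mathbb Q$-expectation at most $n\,2^{-n/2+o(n)}/(\mathbb EZ)^2$. Markov's inequality finishes the proof. □

### 2.4. Removing the Planting

By Lemma 5, a planted sample can be turned into an unplanted one by replacing about $\sqrt m$ constraints. When $m>n^2$, this exceeds the number of constraints at the kink. The next lemma shows that few replacements involve any given rare set, even one that is unknown when the replacements are made.

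**Lemma 6.** *Let $(B,N_1,\dots,N_m)$ have relative entropy at most $\mathcal H$ with respect to a product $\nu\otimes\mu^m$. Let $\mathcal A$ be a random set on the same probability space, with $\mu(\mathcal A)\le p$ and $|\{i:N_i\in\mathcal A\}|\le pm$. From $(B,N)$ and independent randomness one can construct $\tilde N\sim\mu^m$, independent of $B$, such that the sets*

$$J=\{i:\tilde N_i\ne N_i\},\qquad J_0=\{i\in J:N_i\in\mathcal A\text{ or }\tilde N_i\in\mathcal A\}$$

*have expected sizes at most $\sqrt{2m\mathcal H}$ and $2\sqrt{2pm\mathcal H}$.*

*Proof.* Let $f_i$ be the $\mu$-density of $N_i$ given $B,N_1,\dots,N_{i-1}$, and let $\mathcal H_i=\int f_i\log f_i\,d\mu$. By the chain rule, the expectations of the $\mathcal H_i$ sum to at most $\mathcal H$.

With probability $\chi_i=(1-1/f_i(N_i))_+$, draw $\tilde N_i$ from the normalization of $(1-f_i)_+\mu$. Otherwise keep $\tilde N_i=N_i$. Then $\tilde N_i$ has law $\mu$ given $B$ and all earlier $N_j,\tilde N_j$.

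The inequality $f\log f-f+1\ge(f-1)^2/(2\max\{1,f\})$ shows that $2\mathcal H_i$ bounds both $\int(1-f_i)_+^2\,d\mu$ and the conditional expectation of $\chi_i^2$. By Cauchy–Schwarz, $\sum\chi_i$ has expectation at most $\sqrt{2m\mathcal H}$, and $\sum\chi_i\mathbf 1\{N_i\in\mathcal A\}$ has expectation at most $\sqrt{2pm\mathcal H}$.

Given $(B,N,\mathcal A)$, the probability that $i\in J$ and $\tilde N_i\in\mathcal A$ is at most $\chi_i\sqrt{2p\mathcal H_i}\big/\int(1-f_i)_+\,d\mu$. The denominator is the expectation of $\chi_i$ given $B,N_1,\dots,N_{i-1}$. Taking expectations and summing gives $\sqrt{2pm\mathcal H}$ again. □

**Lemma 7.** *Let $y,M,P_i,x$ be as in Lemma 3. From $(P_i)$ and independent randomness, without using $y$, one can construct matrices $\hat P_i$ and an orthogonal matrix $O$ such that $(O^T\hat P_iO)$ is a Gaussian instance. Moreover, there are random sets $J_0\subseteq J$ and numbers $\hat g_i,\theta$ for which the following hold w.h.p., with $\hat\lambda_i=\lambda(\hat g_i)$.*

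**T1)** *$|J|\prec\sqrt m$ and $|J_0|\prec n^{1-\gamma/4}$. Off $J$ we have $\hat g_i=g_i$, and on $J\setminus J_0$ we have $g_i,\hat g_i\le\tau-n/m$.*

**T2)** *$\max_i|x^T\hat P_ix-\hat g_i-\theta|\prec\Delta/n$ and $|\theta|\prec n^{-\gamma/8}$.*

**T3)** *$\max_{i\notin J}\|\hat P_ix-P_ix\|\prec n^{-\gamma/8}$ and $|x^TOe_1|\prec m^{-1/2}$.*

**T4)** *$\|\sum\hat\lambda_i\hat P_ix\|\prec n^{1-\gamma/8}$.*

*Proof.* We treat in turn the centered constraints, their mean, and the direction $e_1$.

*Step 1: the centered constraints.* Let $B=\frac1m\sum G_i$. Let $B^0$ be an independent matrix with the $\mathbb P$-law of $B$, and put $N_i=M_i-B+B^0$. Under $\mathbb P$, the $N_i$ are independent copies of $M_1$, independent of $B$. By Lemma 5, we can apply Lemma 6 under $\mathbb Q$ with $\mathcal H=C\log n$.

W.h.p. $\|B\|,\|B^0\|\le C\Delta$. On this event take

$$\mathcal A=\{N:\ y^T(N+B-B^0)y>\tau-n/m\},$$

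and otherwise take $\mathcal A=\varnothing$. Under $\mu$, the value $y^TNy$ has the law of $z$ in Lemma 2, so it exceeds $\tau-C\Delta$ with probability $O(\Delta)$. With E3, we may therefore take $p=C\Delta$.

Set $M_i^\circ=\tilde N_i+B-B^0$ and $\hat g_i=y^TM_i^\circ y$. Since $\sqrt{\Delta m}\le Cn^{1-\gamma/4}$, T1 follows. By T1 and E3,

$$\sum_i(1-\hat\lambda_i)\le C\Delta m\quad\text{w.h.p.} \tag{11}$$

*Step 2: the mean.* Form $\tilde B$ by keeping the eigenvectors of $B$ and replacing its ordered eigenvalues with an independent sample from their $\mathbb P$-law. As $\mathbb Q$ is rotation invariant, $\tilde B$ has the $\mathbb P$-law of $B$. It is independent of $\tilde N$. We claim that

$$m\|(\tilde B-B)y\|\prec n^{1-\gamma/8}. \tag{12}$$

Write $By=\theta_0y+\frac1m\sum h_i$. Splitting $h_i=\lambda_ih_i+(1-\lambda_i)h_i$ and using E3 gives $\|\frac1m\sum h_i\|\prec\Delta^{3/2}$.

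Under $\mathbb P_\Delta$, the number $\theta_0$ is $\frac{\Delta\sigma^2}m\sum\lambda_i$ plus a centered Gaussian of variance at most $1/m$. Since $\sum\lambda_i\le\sqrt{m\Lambda}$ and $\mathbb P_\Delta(\mathcal E_y)\ge n^{-C}$, we get $|\theta_0|\le1.1\sqrt{n/m}$ w.h.p. under $\mathbb Q$. So the component of $y$ on eigenvalues of modulus above $1.2\sqrt{n/m}$ has norm $\prec\sqrt\Delta$.

The spectral edge is at $\sqrt{2d/m}$, so the other eigenvalues lie in the bulk. By Lemma 5, F2 applies to $B$ as well as to $\tilde B$. Thus the bulk eigenvalues move by $\prec\Delta/n$, and all eigenvalues move by $\prec\Delta n^{-2/3}$. The left side of (12) is therefore

$$\prec m\Delta/n+m\Delta^{3/2}n^{-2/3}\le C(n^{1-\gamma/2}+n^{5/6}),$$

which proves the claim.

Let $\Pi$ be the projection onto $\mathcal S_d$, and define

$$\tilde M_i=\tilde N_i-\frac1m\sum_j\Pi\tilde N_j+\tilde B .$$

Then $\tilde M\sim\mathbb P$. Also $\tilde M_i=M_i^\circ+\Theta$, where

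$$\Theta=\tilde B-B+\frac1m\sum_{j\in J}\Pi(N_j-\tilde N_j).$$

By (12), T1, and (4) applied to $N$ and $\tilde N$, we have $m\|\Theta y\|\prec n^{1-\gamma/8}+m^{1/4}\sqrt n+\sqrt m$. Hence

$$\|\Theta y\|\prec n^{-\gamma/8},\qquad\Delta m\|\Theta y\|\prec n^{1-\gamma/8}. \tag{13}$$

With $\tilde\xi_i=-\operatorname{tr}\tilde M_i/d$, T1 gives the identity

$$\begin{aligned}\sum_i\hat\lambda_i\tilde M_i-\sum_i\lambda_iM_i={}&m(\tilde B-B)-\sum_{i\in J}(\tilde\xi_i-\xi_i)I-\sum_i(1-\hat\lambda_i)\Theta\\&-\sum_{i\in J_0}\big[(1-\hat\lambda_i)M_i^\circ-(1-\lambda_i)M_i\big].\end{aligned}$$

Apply it to $y$. The first term is controlled by (12), and the second is $\prec\sqrt m/n$. The third is controlled by (11) and (13), and the fourth by (4) and T1. Since $y$ is good w.h.p.,

$$\Big\|\sum_i\hat\lambda_i\tilde M_iy\Big\|\prec n^{1-\gamma/8}. \tag{14}$$

*Step 3: the direction $e_1$.* Form a Gaussian instance $(\tilde P_i)$ from $\tilde M_i$ and $b_i$ by (3). The $e_1$ component of $\sum\hat\lambda_i\tilde P_ix$ has order $\sqrt m$, which can be too large. We remove it by a rotation.

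Let $\bar P$ be the mean of the $\tilde P_i$, with blocks $\bar a,\bar b,\bar M$. W.h.p. $\bar a\ge1/2$ and $\|\bar b\|,\|\bar M\|\le C\Delta$. The direction $b=\bar b/\|\bar b\|$ is uniform, and it is independent of $y$, $\bar M$ and all $\tilde P_i-\bar P$. In particular,

$$|b^Ty|\prec n^{-1/2},\qquad|b^T\bar My|\prec\Delta n^{-1/2}.$$

Let $V$ be the plane spanned by $e_1$ and $(0,b)$. Let $O$ be the rotation in $V$ that takes $\bar Pe_1$ to a positive multiple of $e_1$. Put $X=e_1e_1^T-I/n$, and let $R$ be the plane rotation of $\mathcal S_n$, in the span of $X$ and $OXO^T$, that takes $X$ to $OXO^T$. Both angles are at most $C\Delta$. Define

$$\hat P_i=O\bar PO^T+R(\tilde P_i-\bar P)=\tilde P_i+(O\bar PO^T-\bar P)+T_i,\qquad T_i=(R-\mathrm{id})(\tilde P_i-\bar P).$$

The map $T\mapsto O^TR(T)O$ is an isometry of $\mathcal S_n$ that fixes $X$ and depends only on $\bar P$. Condition on $\bar P$ and on the components of the $\tilde P_i$ along $X$. The remaining components of the $\tilde P_i-\bar P$ form a centered standard Gaussian sample in $X^\perp$, whose law is invariant under such an isometry. Hence $(O^T\hat P_iO)$ is a Gaussian instance.

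We have $\|O^Tx-x\|\prec\Delta n^{-1/2}\asymp m^{-1/2}$, and $e_1^T\bar PO^Tx=0$ by the choice of $O$. So $\bar PO^Tx$ differs from $(0,\bar My)$ by $\prec\Delta^2n^{-1/2}$. The rotation $O$ also moves $(0,\bar My)$ by $\prec\Delta^2n^{-1/2}$. Therefore

$$\big\|(O\bar PO^T-\bar P)x+(\bar b^Ty)e_1\big\|\prec\Delta^2n^{-1/2}. \tag{15}$$

Every matrix in the plane of $R$ has the form $T-(\operatorname{tr}T)I/n$ with $T$ supported on $V$. The compressions of the $\tilde P_i-\bar P$ to $V$ are uniformly $\prec1$. It follows that

$$\max_i\|T_i\|_F\prec\Delta,\qquad\max_i\|T_ix\|\prec\Delta n^{-1/2},\qquad\max_i|x^TT_ix|\prec\Delta/n. \tag{16}$$

Take $\theta=y^T\Theta y+x^T(O\bar PO^T-\bar P)x$. Then T2 and T3 follow from (13), (15), (16) and the bound on $\|O^Tx-x\|$.

For T4, use $\sum T_i=0$ and $\sum(b_i-\bar b)=0$. By (15), up to an error $\prec\sqrt n$,

$$\sum_i\hat\lambda_i\hat P_ix=\Big(-\sum_i(1-\hat\lambda_i)(b_i-\bar b)^Ty,\ \ \sum_i\hat\lambda_i\tilde M_iy\Big)-\sum_i(1-\hat\lambda_i)T_ix .$$

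The $b_i$ are independent of $(y,\hat\lambda)$, so the first sum is $\prec\sqrt{\Delta m}$ by (11). The second is bounded by (14). The third is $\prec\sqrt n$ by (11) and (16). □

### 2.5. Counting the Traps

*Proof of Theorem 1.* We work with the matrices $\hat P_i$ of Lemma 7, whose feasible direction is $Oe_1$. Put

$$\hat\tau=\tau+\theta\ge c,\qquad r_i(v)=\hat\tau-v^T\hat P_iv,\qquad \ell(v)=\sum_ir_i(v)_+ .$$

Then $\ell(v)=\hat\tau L(v/\sqrt{\hat\tau})$. Write $\ell=\sum\hat\lambda_ir_i+\sum\phi_i$, where

$$\phi_i=(r_i)_+-\hat\lambda_ir_i\ge\min\{\hat\lambda_i,1-\hat\lambda_i\}\,|r_i| .$$

We compare $\ell(x+v)$ with $\ell(x)$, uniformly over $\|v\|=\rho$.

First, by T4 and (4), the smooth part $\sum\hat\lambda_ir_i$ changes by

$$\prec n^{1-\gamma/8}\rho+m\rho^2\le Cn^{1-\gamma/8}\rho .$$

Second, let $\omega=\delta+\max_i|x^T\hat P_ix-\hat g_i-\theta|$. By T2, $\omega\prec\Delta/n$, and so w.h.p. $\omega<n/m$. If $|\hat g_i-\tau|>\omega$ then $\phi_i(x)=0$, and otherwise $\phi_i(x)\le2\omega$. By E3 and T1, the second case occurs at most $Cn$ times. Thus

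$$\sum_i\phi_i(x)\prec\Delta=n^{1-\gamma/4}\rho .$$

Third, by Lemma 3, T1 and T3, at least $\varepsilon n/2$ indices $i\in K^\circ\setminus J$ have $|v^T\hat P_ix|\ge\frac34\varepsilon^3\rho$. For these, $|r_i(x)|\le\omega$ and $|v^T\hat P_iv|$ are both $o(\varepsilon^3\rho)$. Hence $|r_i(x+v)|\ge\varepsilon^3\rho$, and

$$\sum_i\phi_i(x+v)\ge\varepsilon^6n\rho/2 .$$

The third estimate dominates the other two. So w.h.p. $\ell(x+v)>\ell(x)$ for all $\|v\|=\rho$. By E2, T1, T2 and (4), at least $cm$ of the quadratic forms are negative on the whole ball of radius $\rho$ about $x$. This ball, scaled by $\hat\tau^{-1/2}$, is therefore a trap. By T3 it has all the properties in the theorem.

It remains to count. Let $\mathcal T$ be the set of good unit vectors $y'$ such that some positive multiple of the ball of radius $\rho$ about $(0,y')$ is a trap with these properties. We have shown that $y\in\mathcal T$ w.h.p. The construction of $\hat P$ and $O$ did not use $y$, so the law of $y$ given $(M,\hat P,O)$ is still $\pi$. Hence w.h.p. $\pi(\mathcal T)\ge1/2$.

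Take a maximal $3\rho$-separated subset of $\mathcal T$, say of size $N$. It partitions $\mathcal T$ into $N$ cells of diameter at most $6\rho$. By Cauchy–Schwarz and Lemma 5(ii),

$$\frac14\le N\sum_{\text{cells}}\pi(\text{cell})^2\le N\,2^{-n/2+o(n)} .$$

The cones over the $N$ corresponding balls are disjoint, and hence so are the traps. Applying $O^T$ carries them to the Gaussian instance $(O^T\hat P_iO)$. □

### 2.6. Importance of Assumptions

Theorem 1 needs both a linear lower bound and a cubic upper bound on $m$.

**Proposition 8.** *For a Gaussian instance the following hold w.h.p.*

*(i) If $m\le(1/2-\gamma)n$, every local minimizer of $L$ is global.*

*(ii) If $m\ge64n^3$, no local minimizer satisfies $|x^Tx_\star|\le m^{-1/3}\|x\|$.*

*Proof.* (i) The norms of the $P_i$ have a joint density given their directions. By Sard's theorem, almost surely $(1,\dots,1)$ is a regular value of $x\mapsto(x^TP_ix)_{i\in K}$ for every nonempty index set $K$.

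Let $x$ be a local minimizer with $L(x)>0$. It locally maximizes the sum of the forms whose value at $x$ is below 1, subject to the forms equal to 1 staying at 1. The second order Lagrange condition gives a unit vector $\alpha$ such that $\sum\alpha_iP_i$ is negative semidefinite on a subspace of codimension at most $m$. W.h.p. $\sum\xi_i^2\le1$, so $\sum\alpha_iG_i$ has at most $m$ eigenvalues above 1.

For fixed $\alpha$, this matrix is standard Gaussian in $\mathcal S_d$. By the semicircle law and Gaussian concentration of Lipschitz spectral statistics, it has more than $(1/2-\gamma)n$ eigenvalues above $c\sqrt n$, except with probability $e^{-cn^2}$. A union bound over an $n^{-2}$-net of unit vectors $\alpha$, together with (4), gives a contradiction.

(ii) The origin is not a local minimizer, since $L$ decreases along $x_\star$. For $x\ne0$, the function $s\mapsto L(\sqrt s\,x)$ is convex, so a local minimizer has $L(x)\le L(0)=m$. With $\bar P=\frac1m\sum P_i$ we have $L(x)\ge m-m\,x^T\bar Px$. Hence $x^T\bar Px\ge0$; compare condition P2 of [1].

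W.h.p. $\bar P_{11}\in[1/2,1]$, and the means of the $G_i$ and of the $b_i$ have norm at most $2\sqrt{n/m}\le1/(4n)$. If $|x^Tx_\star|\le\|x\|/n$, then (3) gives

$$\frac{x^T\bar Px}{\|x\|^2}\le-\frac1{4n}+O(n^{-2})<0,$$

a contradiction. □

We do not determine what happens for $m$ between $n/2$ and $2n$, and we do not prove an upper bound matching $2^{n/2}$.

## 3. RELATION TO EXPERIMENTS

We report no new experiments. Theorem 1 is asymptotic, so it makes no claim about the size $n=20$, $m=2000$ tested in [1]. It does show that, throughout its range of $m$, a convergence guarantee for (2) on Gaussian instances cannot rest on the absence of non-global local minimizers.

Our traps have radius $O(n^{-3/4})$ and lie at bounded distance from the origin, where the margin in (2) matters. This is compatible with the finding of [1] that large steps and large initializations help SGD. Whether it is the reason for that finding remains open.
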